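\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Threshold Supports and \#P-Hardness\\in the Multi-Look Search Game with Heterogeneous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-look search-cost game a Hider distributes $k$ balls among boxes,
and a Searcher pays for inspections, each of which retrieves at most one ball.
For two balls and three boxes, three nested hiding supports and three rational
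functions are known to describe the solution. We ask which supports can occur
in larger games. We first solve the game with any number of balls and $n+1\ge3$
boxes when the $n$ largest costs are within a factor $1+(3n(k+1))^{-5}$ of one
another and the smallest cost is arbitrary. The value is the root of one
piecewise linear equation, which also determines all optimal Hider strategies.
For $k$ balls in $k$ boxes we deduce that, among the placements with exactly
two balls in the cheapest box, every linear threshold set occurs as the set
used by the unique optimal Hider strategy. A description of the value
therefore needs $2^{\Omega(k^2)}$ rational functions. With $k$ variable and
costs given in binary, it is \#P-hard under Turing reductions to compute the
value exactly, and also to decide whether an optimal Hider uses a given
placement.
\end{abstract}

\section{Introduction}
A Hider who wants a search to be expensive has reason to avoid a cheap
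location, but avoiding it altogether lets the Searcher ignore it. Suppose that
$k$ identical balls are hidden in several boxes. An inspection of a box has a
known cost, and either yields one ball or shows that the box is empty. The
Searcher must recover every ball. The Hider has to decide how many balls may go
into the cheapest box, and this decision can depend on where the other balls
are. We study how complicated that dependence can be.

The game was introduced by Lidbetter and Lin~\cite{ll}, who solved it for equal
costs and for two boxes. They conjectured that the Hider always has an optimal
strategy in which, on some set of placements, probabilities are proportional to
the product of the costs of the balls' locations. Kleiner~\cite{kleiner} proved
this for two balls and three boxes. In his solution the value is the largest of
three rational functions, corresponding to nested supports with three, five and
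six placements. The last two supports differ in one placement, which has two
balls in the cheapest box.

With more balls, many placements have exactly two balls in the cheapest box.
\emph{Which subsets of these placements can an optimal Hider use?} We are not
aware of earlier work on this question. It bears on whether a short list of
candidates, such as Kleiner's, can exist in general. Two closely related games
suggest that it might. Both the single-look game~\cite{lidbetter} and the
multi-look regret game~\cite{ll} have a full-support optimal hiding
distribution, and each has a value given by one easily computed rational
function. Hardness results are known for search games played on a
graph~\cite{vsw}, but in the present game the data are only a list of costs and
a number of balls. For general background see~\cite{ag}.

We show that, for $k$ balls in $k$ boxes, every subset cut out by a linear
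inequality occurs. Consequently the supports are not nested for four balls in
four boxes, the number of regimes grows at least as $2^{\Omega(k^2)}$, and
exact computation of the value is \#P-hard. All of this happens in a region of
costs where we prove that the conjecture of Lidbetter and Lin holds.

Our approach is to solve the game when all boxes except the cheapest have
nearly equal costs. A counting argument gives the Hider's guarantee. To match
it we use the capped searches that Lidbetter and Lin devised for the regret
game, together with a lemma that lets the Searcher prescribe her expected cost
separately at every placement. The resulting equation for the value contains a
sum of positive parts of a linear form. Such sums are a known source of
\#P-hardness, for instance in mechanism design~\cite{gnr}, and the final
encoding step uses standard ideas.

\section{Model and reduction to savings}
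The cost of a search is determined by the placement and by the set of boxes
that are found empty. It is convenient to keep track of the other boxes.

There are $n+1$ boxes. Box $0$ has the smallest cost $r>0$. Boxes $1,\dots,n$,
called the \emph{main boxes}, have costs $c=(c_1,\dots,c_n)$. Both players know
the costs and the number $k\ge1$ of balls. The Searcher observes the outcome of
each inspection and may adapt to it. She minimizes, and the Hider maximizes,
the expected total cost of recovering all the balls. As in~\cite{kleiner}, it
suffices to consider policies that continue exactly until recovery and never
inspect a box already found empty. A Searcher strategy is a mixture of these
finitely many policies. The value $V$ is continuous and positively homogeneous
in the costs.

Write $|z|=z_1+\dots+z_n$ and $c^z=\prod_i c_i^{z_i}$, and put
\[
X_m=\{z\in\mathbb Z_{\ge0}^n:|z|=m\},\qquad
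T_m=\sum_{z\in X_m}c^z,\qquad \sigma_m=\frac{T_{m+1}}{T_m}.
\]
The \emph{weighted mean} of a function on $X_m$ is its mean under the
probabilities $c^z/T_m$. A placement is a pair $x=(j,z)$, where $j$ balls are
in box $0$ and $z\in X_{k-j}$. Let $\HH$ be the set of placements, and call
those with a given $j$ \emph{layer $j$}. Define
\[
w(j,z)=r^jc^z,\qquad M(j,z)=jr+c\cdot z+T_1,
\]
and write $w(A)=\sum_{x\in A}w(x)$. For $j\ge1$, the quantity $M(j,z)$ is the
cost of a search that finds every main box empty before it turns to box $0$.

The \emph{saving} $S(x)$ of a Searcher strategy is the expected sum of the
costs of the boxes that are never found empty when the placement is $x$. Its
\emph{gain} is $G(x)=S(x)-r$. Its expected cost is then
\begin{equation}\label{eq:cost}
C(x)=M(x)-G(x).
\end{equation}
We use the notion of saving for searches of any collection of boxes.

\begin{lemma}[One extra ball]\label{lem:extra}
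Consider $m\ge0$ balls in any collection of boxes, and let the weight $w$ of a
placement be the product of the costs of its balls' locations. For a set $A$ of
placements, let $\partial A$ consist of the placements of $m+1$ balls obtained
by adding one ball to a member of $A$. Every Searcher strategy satisfies
\[
\sum_{x\in A}w(x)S(x)\le w(\partial A),
\]
with equality when $A$ contains all placements.
\end{lemma}
\begin{proof}
By linearity, consider a deterministic policy. Let $e_i$ denote one ball in
box $i$. The left side is the sum of $w(x+e_i)$ over the pairs $(x,i)$ such
that $x\in A$ and box $i$ is not found empty against $x$.

Let $y$ be a placement of $m+1$ balls, and run the policy against $y$ until it
has found $m$ balls. This is possible because each history is also consistent
with $y$ minus an unfound ball. If the remaining ball is in box $i$, the same
run occurs against $y-e_i$, and box $i$ is not found empty. Conversely, if box
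$i$ is not found empty against $y-e_i$, then the run against $y$ is identical
and leaves a ball in box $i$. Thus each $y$ arises from exactly one pair
$(x,i)$, and $x\in A$ implies $y\in\partial A$.
\end{proof}

The equality case is the equalizing property of~\cite[Lemma~8]{ll}. For $m$
balls in the main boxes alone, it says that every saving has weighted mean
$\sigma_m$. In the whole game, the placements of $k+1$ balls have total weight
$T_{k+1}+r\,w(\HH)$, so every gain satisfies
\begin{equation}\label{eq:total}
\sum_{x\in\HH}w(x)G(x)=T_{k+1}.
\end{equation}

We also need the \emph{capped searches} of~\cite[Section~3.1]{ll}. For each
$0\le j\le k$, fix a strategy for $k-j$ balls in the main boxes, with saving
$S_j$. The search with cap $s\in\{0,\dots,k\}$ inspects box $0$ until it is
found empty or has yielded $s$ balls. If it has yielded $j$ balls, the search
follows the chosen strategy for $k-j$ balls. If the main boxes hold fewer than
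$k-j$ balls, that strategy finds all of them empty, and the search then returns
to box $0$.

\begin{lemma}\label{lem:cap}
Let $1\ge H_0\ge\dots\ge H_k\ge H_{k+1}=0$, and use cap $s$ with probability
$H_s-H_{s+1}$. These searches have total probability $H_0$, and their
contribution to the gain at $(j,z)$ is $H_jS_j(z)-rH_{j+1}$.
\end{lemma}
\begin{proof}
The gain is $0$ if $s<j$, is $S_j(z)$ if $s=j$, and is $S_j(z)-r$ if $s>j$.
\end{proof}

By~\eqref{eq:total}, the Searcher has a fixed total gain to share among the
placements. She would like to spend it only where $M$ is largest. Our first
theorem gives conditions under which she can.

\section{The value and the Hider supports}
From now on $n\ge2$. Put $K=k+1$ and $\eps=(3nK)^{-5}$, and consider the cost
domain
\[
\DD=\{(r,c):\ 0<r\le1,\ \ 1\le c_i\le1+\eps\ \text{ for }1\le i\le n\}.
\]
Up to scaling, $\DD$ consists of all cost vectors whose $n$ largest entries are
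within a factor $1+\eps$ of one another. For a nonempty $A\subseteq\HH$, let
$h_A$ be the distribution on $A$ proportional to $w$. Write $y_+=\max\{y,0\}$.

\begin{theorem}[Value and optimal Hider strategies]\label{thm:value}
Let $n\ge2$, $k\ge1$ and $(r,c)\in\DD$. The value $V$ is the unique solution
$v$ of
\begin{equation}\label{eq:value}
\boxed{\sum_{x\in\HH}w(x)\bigl(M(x)-v\bigr)_+=T_{k+1}.}
\end{equation}
A Hider distribution $p$ is optimal if and only if, for some $\kappa>0$,
\[
p(x)=\kappa w(x)\ \text{ if }M(x)>V,\qquad
p(x)\le\kappa w(x)\ \text{ if }M(x)=V,\qquad
p(x)=0\ \text{ if }M(x)<V.
\]
\end{theorem}

The left side of~\eqref{eq:value} is continuous, falls from $+\infty$ to $0$,
and is strictly decreasing while it is positive. The equation therefore has
exactly one solution.

For the next two theorems we take $k=n+1$, so that there are as many balls as
boxes. A \emph{threshold set} is a set $B=\{z\in X_{k-2}:a\cdot z>t\}$ with
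$a\in\mathbb R^n$ and $t\in\mathbb R$. Define
\[
\HH_B=\{(j,z)\in\HH:j\le1\}\cup\{(2,z):z\in B\}.
\]

\begin{theorem}[Every threshold set occurs]\label{thm:threshold}
Let $k=n+1\ge3$. For every threshold set $B$ there is a nonempty open subset of
$\DD$ on which $h_{\HH_B}$ is the only optimal Hider strategy.

Moreover, suppose that at every cost vector with $c_1\ge\dots\ge c_n\ge r>0$
the value equals some member of a fixed finite family of rational functions.
Then the family has at least $2^{(n-1)(n-2)/2}/n!$ members. The same bound
holds for any family of sets that contains the support of an optimal Hider
strategy for each such cost vector.
\end{theorem}

\begin{theorem}[Hardness]\label{thm:hard}
Consider $k$ balls in $k$ boxes, where the input is the list of the $k$
rational costs in binary. Each of the following problems is \#P-hard under
polynomial-time Turing reductions, even for costs in $\DD$:
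\begin{enumerate}[label=\textup{(\roman*)}]
\item computing $V$ exactly;
\item deciding whether $V$ exceeds a given rational number;
\item deciding whether a given placement has positive probability under some
optimal Hider strategy.
\end{enumerate}
\end{theorem}

\begin{table}[!htb]
\centering
\caption{Solutions of~\eqref{eq:value} for four balls and $c=(1,1,1)$.}
\label{tab:ex}
\begin{tabular}{@{}cccc@{}}
\toprule
$r$ & Layers used & Value & Support size\\
\midrule
$1/10$ & $0,1$ & $901/160$ & $25$\\
$1/2$ & $0,1,2$ & $251/43$ & $31$\\
$1$ & all & $32/5$ & $35$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Supports that are not nested]
Between the first two rows of Table~\ref{tab:ex}, the six placements of
layer $2$ enter the support together. Unequal main costs separate them. The
choices $a=(3,2,0)$, $t=7/2$ and $a=(3,1,0)$, $t=5/2$ give
\[
B=\{200,110,020\}\qquad\text{and}\qquad B=\{200,110,101\}.
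\]
The proof of Theorem~\ref{thm:threshold} realizes both with $c_1>c_2>c_3>r$.
Neither support contains the other.
\end{remark}

Sections~\ref{sec:lower}--\ref{sec:feasible} prove Theorem~\ref{thm:value}.
The other two theorems are then derived from it.

\section{Hider lower bounds}\label{sec:lower}
Call $A\subseteq\HH$ \emph{closed} if moving a ball from box $0$ to a main box
always takes a member of $A$ to a member of $A$. The following bound holds for
all positive costs.

\begin{lemma}\label{lem:lower}
If $A$ is nonempty and closed, then $h_A$ guarantees expected cost at least
\[
V_A=\frac{\sum_{x\in A}w(x)M(x)-T_{k+1}}{w(A)}.
\]
\end{lemma}
\begin{proof}
The members of $\partial A$ with no ball in box $0$ have total weight at most
$T_{k+1}$. If $y\in\partial A$ has a ball in box $0$, closedness gives
$y-e_0\in A$. Hence $w(\partial A)\le T_{k+1}+r\,w(A)$. By
Lemma~\ref{lem:extra}, $\sum_{x\in A}w(x)G(x)\le T_{k+1}$, and the claim
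follows from~\eqref{eq:cost}.
\end{proof}

For $n=k=2$, the union of layers $0$ and $1$ gives the candidate $V_2$
of~\cite{kleiner}, and $A=\HH$ gives $V_3$. To match these bounds, the Searcher
needs exact control of her saving in the main boxes.

\section{Searches with prescribed savings}
Lemma~\ref{lem:extra} fixes the weighted mean of a saving. We show that there
is no other constraint near a constant function. Write
$\osc f=\max f-\min f$. We begin with equal costs, where the case $f=0$ is due
to Lidbetter and Lin~\cite{ll}.

\begin{lemma}\label{lem:unit}
Consider $m\ge0$ balls in $n\ge1$ boxes of cost $1$. If $f:X_m\to\mathbb R$ has
mean zero and $2(n-1)(m+1)\osc f\le1$, then some strategy has saving
$\frac{n+m}{m+1}+f$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=1$ we have $f=0$, and the saving is $1$. For
$n\ge2$, let one box play the role of box $0$ in Lemma~\ref{lem:cap}, and write
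placements as $(j,z)$. Decompose $f(j,z)=f_1(j)+f_2(j,z)$, where $f_1(j)$ is
the mean of $f$ on layer $j$. Since $f$ has mean zero, $|f_1|\le\osc f$. Put
\[
u_j=\frac{m+1-j}{m+1},\qquad \rho_j=\frac{n-1+m-j}{m+1-j},
\qquad\text{so that}\qquad \rho_ju_j-u_{j+1}=\frac{n-1}{m+1}
\]
for $0\le j\le m$. By induction, the constant $\rho_j$ is a saving for $m-j$
balls in the other $n-1$ boxes.

Our first strategy uses these constant savings and alters the distribution of
the cap. Define $\theta_{m+1}=0$ and
\begin{equation}\label{eq:theta}
\rho_j\theta_j-\theta_{j+1}=(n-1)f_1(j)\qquad(0\le j\le m).
\end{equation}
The right side has absolute value at most $1/(2(m+1))$. Backward induction
gives $|\theta_j|\le u_j/(2(n-1))$. Since $(\rho_j-1)u_j=(n-2)/(m+1)$, it
follows that
\[
|\theta_j-\theta_{j+1}|\le\frac1{2(m+1)}+(\rho_j-1)|\theta_j|\le\frac1{m+1}.
\]
Thus $H_j=u_j+\theta_j$ is nonincreasing and $H_{m+1}=0$. Layer $j$ has
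$N_j=\binom{m-j+n-2}{n-2}$ members, and $\rho_jN_j=N_{j-1}$, with $N_{-1}$
given by the same formula. Multiplying~\eqref{eq:theta} by $N_j$ and summing
gives $N_{-1}\theta_0=0$, so $H_0=1$. By Lemma~\ref{lem:cap}, this strategy has
saving
\[
1+H_j\rho_j-H_{j+1}=\frac{n+m}{m+1}+(n-1)f_1(j).
\]
If $n=2$, then $f_2=0$ and we are done.

For $n\ge3$, our second strategy keeps $H_j=u_j$ and alters the continuations.
We take
\[
S_j(z)=\rho_j+\frac{n-1}{(n-2)u_j}f_2(j,z).
\]
The added term has mean zero and oscillation at most $1/(2(n-2)(m-j+1))$, so
$S_j$ is a saving by induction. This strategy has saving
$\frac{n+m}{m+1}+\frac{n-1}{n-2}f_2$. Mixing the two strategies with
probabilities $1/(n-1)$ and $(n-2)/(n-1)$ completes the proof.
\end{proof}

Convexity transfers this result to nearly equal costs. Put $\eta=1/(2nK)$.

\begin{lemma}\label{lem:flex}
Let $(r,c)\in\DD$ and $0\le m\le k$. If $\psi:X_m\to\mathbb R$ has weighted
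mean $\sigma_m$ and $\osc\psi\le\eta$, then $\psi$ is the saving of a strategy
for $m$ balls in the main boxes.
\end{lemma}
\begin{proof}
It suffices to find a saving that differs from $\psi$ by a constant, because
the weighted means then force the constant to vanish. The savings form a
polytope, so the functions that differ from a saving by a constant form a
closed convex set. If $\psi$ is outside it, there is a linear functional
$\phi$, vanishing on constants, with $\phi(\psi)>\phi(S)$ for every saving $S$.
Normalize it so that $\max\{\phi(f):\osc f\le1\}=1$. Then $\phi(\psi)\le\eta$.

By Lemma~\ref{lem:unit}, some strategy has a saving $S'$, computed with unit
costs, such that $\phi(S')\ge1/(2(n-1)K)$. Its saving $S$ under the costs $c$
satisfies $0\le S-S'\le n\eps$. Therefore
\[
\phi(S)\ge\frac1{2(n-1)K}-n\eps\ge\eta,
\]
a contradiction.
\end{proof}

We can now adjust the cost on each layer separately, provided that the Searcher
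reaches the corresponding continuation with sufficient probability.

\section{Upper bound}\label{sec:upper}
Fix $(r,c)\in\DD$, let $v$ solve~\eqref{eq:value}, and put $d=M-v$. A strategy
with gain $d_+$ would have expected cost $\min\{M(x),v\}$ against every $x$.
Capped searches will supply this gain on the layers where $d$ is comfortably
positive. At most one further layer needs a separate search.

We first record some properties of the weights. The Jacobi--Trudi
identity~\cite[I.(3.4)]{macdonald} expresses $T_m^2-T_{m-1}T_{m+1}$ as a Schur
polynomial, which is nonnegative. Also $T_{m+1}\ge c_1T_m$. Hence
\begin{equation}\label{eq:sigma}
n+1\ge T_1=\sigma_0\ge\sigma_1\ge\sigma_2\ge\dots\ge1.
\end{equation}
The weighted mean of $z_i$ on $X_m$ is
\begin{equation}\label{eq:mean}
\sum_{q=1}^m c_i^q\,\frac{T_{m-q}}{T_m},
\end{equation}
since the $q$th term is the probability that $z_i\ge q$. By~\eqref{eq:sigma},
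this mean is nondecreasing in $m$. The increments from $m-1$ to $m$ sum to one
over $i$. If $E_m$ denotes the weighted mean of $c\cdot z$ on $X_m$, we obtain
\begin{equation}\label{eq:E}
E_m-E_{m-1}\ge\min_i c_i\ge r.
\end{equation}

Let $D_j$ be the maximum of $d$ on layer $j$, and put
$\Delta=\max_i c_i-r\ge0$. Then
\[
D_j=D_0-j\Delta,\qquad D_j-k\eps\le d(j,z)\le D_j.
\]
Put $\gamma=(3nK)^{-3}$, so that
\begin{equation}\label{eq:small}
k\eps<\frac{\gamma}{9n^2K}.
\end{equation}
Let $b$ be the number of layers with $D_j\ge\gamma$. These are the layers
$j<b$. We distinguish two regimes:
\[
\text{I: }\ b=K\ \text{ or }\ D_b<0;\qquad\qquad
\text{II: }\ b\le k\ \text{ and }\ 0\le D_b<\gamma.
\]

\begin{lemma}\label{lem:layers}
We have $b\ge1$, and $d\ge\gamma/2$ on the layers $j<b$. In regime I, $d<0$ on
all other layers. In regime II, $\Delta>1/K^2$ and $d<0$ on the layers $j>b$.
\end{lemma}
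\begin{proof}
By~\eqref{eq:sigma}, $w(\HH)=\sum_jr^jT_{k-j}\le KT_{k+1}$.
Equation~\eqref{eq:value} therefore gives $D_0\ge1/K>\gamma$, so $b\ge1$. The
bound on the layers $j<b$ follows from~\eqref{eq:small}, and the assertion
about regime I is immediate. In regime II,
\[
k\Delta\ge D_0-D_b>\frac1K-\frac1{K^2}=\frac{k}{K^2}.
\]
For $j>b$ it follows that $D_j<\gamma-1/K^2<0$.
\end{proof}

To identify all optimal Hider strategies, we will also realize gains near
$d_+$. Call $f:\HH\to\mathbb R$ \emph{admissible} if $f\ge0$, if $f=0$ wherever
$d<0$, and if $\sum_xw(x)f(x)=T_{k+1}$. In regime II we also require $f<\gamma$
on layer $b$. The function $d_+$ is admissible. Fix an admissible $f$.

In regime II, define the following search $Q$. Inspect the main boxes in
numerical order, each until it is found empty. Pause as soon as $k-b$ balls
have been found, which is at the start if $b=k$. Let $z$ record the locations
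of these balls, and let $U(z)\ge1$ be the total cost of the main boxes not yet
found empty. With probability
\[
\frac{f(b,z)}{\gamma\,U(z)},
\]
inspect box $0$ until it is found empty or has yielded $b$ balls. If any balls
are still missing, resume the search of the main boxes and finish in box $0$.
The gain $G_Q$ of this search satisfies
\begin{equation}\label{eq:Q}
G_Q(j,z)=0\quad(j>b),\qquad \gamma G_Q(b,z)=f(b,z),\qquad
-1\le G_Q(j,z)\le T_1\quad(j<b).
\end{equation}
Indeed, for $j>b$ there is no pause and every main box is found empty. For
$j=b$ the gain is $U(z)$ if box $0$ is inspected during the pause, and is zero
otherwise. The last bounds hold for every gain.

The Searcher uses $Q$ with probability $\lambda$, where $\lambda=0$ in regime I
and $\lambda=\gamma$ in regime II. The gain still required is $R=f$ in regime I
and $R=f-\gamma G_Q$ in regime II. In both cases $R$ vanishes on the layers
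$j\ge b$, and~\eqref{eq:total} gives $\sum_xw(x)R(x)=(1-\lambda)T_{k+1}$.

Let $\overline R_j$ be the weighted mean of $R(j,\cdot)$. Set $H_j=0$ for
$j\ge b$, and define
\begin{equation}\label{eq:H}
H_j=\frac{\overline R_j+rH_{j+1}}{\sigma_{k-j}}\qquad(0\le j<b).
\end{equation}

\begin{lemma}[Searcher certificate]\label{lem:cert}
Suppose that
\begin{equation}\label{eq:feasible}
H_0>H_1>\dots>H_{b-1}>0,\qquad \osc R(j,\cdot)<\eta H_j\quad(0\le j<b).
\end{equation}
Then $f$ is the gain of a Searcher strategy.
\end{lemma}
\begin{proof}
By~\eqref{eq:H},
\[
r^jT_{k-j}\overline R_j=r^jT_{k-j+1}H_j-r^{j+1}T_{k-j}H_{j+1}.
\]
Summing over $j<b$ gives $(1-\lambda)T_{k+1}=T_{k+1}H_0$, so $H_0=1-\lambda$.
For $j<b$ the function
\[
S_j(z)=\frac{R(j,z)+rH_{j+1}}{H_j}
\]
has weighted mean $\sigma_{k-j}$ and oscillation less than $\eta$. It is
therefore a saving, by Lemma~\ref{lem:flex}. The capped searches of
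Lemma~\ref{lem:cap} now have total probability $1-\lambda$ and contribute the
gain $R$. The search $Q$ supplies the remaining probability and the remaining
gain.
\end{proof}

The normalization and the payoff equalities are thus automatic. It remains to
check the inequalities~\eqref{eq:feasible}.

\section{Feasibility of the Searcher mixture}\label{sec:feasible}
In regime I the oscillations are very small. In regime II the search $Q$ makes
them larger, but the gap between layers gives a better lower bound on $H_j$.

\begin{proposition}\label{prop:feasible}
The inequalities~\eqref{eq:feasible} hold for $f=d_+$ and for every admissible
$f$ sufficiently close to $d_+$.
\end{proposition}
\begin{proof}
The inequalities are strict and their terms depend continuously on $f$. We may
therefore take $f=d_+$. For the first group it suffices to show that
\begin{equation}\label{eq:Rmono}
\overline R_0\ge\overline R_1\ge\dots\ge\overline R_{b-1}>0.
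\end{equation}
Indeed, this gives $H_{b-1}>0=H_b$. If $j\le b-2$ and $H_{j+1}>H_{j+2}$, then
the numerator in~\eqref{eq:H} is strictly larger for $j$ than for $j+1$, while
the denominator is no larger by~\eqref{eq:sigma}. Hence $H_j>H_{j+1}$. We then
also have $H_j\ge\overline R_j/(2n)$, which we use for the second group.

In regime I, $R=d$ on the layers $j<b$, so
$\overline R_j=jr+E_{k-j}+T_1-v$. This is nonincreasing in $j$
by~\eqref{eq:E}, and it is at least $\gamma/2$ by Lemma~\ref{lem:layers}.
Thus~\eqref{eq:Rmono} holds, and~\eqref{eq:small} gives
\[
\osc R(j,\cdot)\le k\eps<\frac{\gamma}{8n^2K}\le\eta H_j.
\]

In regime II, equation~\eqref{eq:Q} shows that for $j<b$ the values of
$R(j,\cdot)$ lie in the interval $[D_j-k\eps-\gamma T_1,\ D_j+\gamma]$. This
interval contains $D_j$, and its length is at most
\[
\gamma(T_1+2)\le3n\gamma=\frac1{9n^2K^3}<\frac\Delta2.
\]
Consecutive intervals are translates by $\Delta$, and
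$D_j\ge D_b+\Delta\ge\Delta$. Thus~\eqref{eq:Rmono} holds with
$\overline R_j\ge\Delta/2>1/(2K^2)$. Consequently
\[
\osc R(j,\cdot)\le\frac1{9n^2K^3}<\frac1{8n^2K^3}\le\eta H_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
By Proposition~\ref{prop:feasible} and Lemma~\ref{lem:cert}, some strategy has
gain $d_+$ and hence expected cost $\min\{M,v\}$. Thus $V\le v$.

Let $A$ satisfy $\{d>0\}\subseteq A\subseteq\{d\ge0\}$. By
Lemma~\ref{lem:layers}, $A$ consists of the layers $j<b$ and possibly part of
layer $b$, so it is closed. Equation~\eqref{eq:value} says that $V_A=v$. By
Lemma~\ref{lem:lower}, $V=v$ and each such $h_A$ is optimal. The distributions
described in the theorem are convex combinations of these $h_A$, so they are
optimal too.

Conversely, let $p$ be optimal. Playing it against the strategy with gain $d_+$
shows that $p=0$ wherever $d<0$. Take distinct placements $x,x'$ with $d(x)>0$
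and $d(x')\ge0$. Obtain $f$ from $d_+$ by subtracting $s/w(x)$ at $x$ and
adding $s/w(x')$ at $x'$. For small $s>0$ this function is admissible and is
the gain of a strategy. Its expected cost against $p$ is
\[
V+s\left(\frac{p(x)}{w(x)}-\frac{p(x')}{w(x')}\right),
\]
which must be at least $V$. Hence $p/w$ equals a constant $\kappa$ on
$\{d>0\}$ and is at most $\kappa$ on $\{d=0\}$. Since $p$ is a probability
distribution, $\kappa>0$.
\end{proof}

On each layer the support is cut out by a linear inequality in $z$. The main
costs determine its direction. We next use the cheapest cost to determine its
position.

\section{Realizing a threshold set}
In this section and the next, $k=n+1$. Choose $\alpha>0$, $a\in[0,\alpha]^n$,
$t\in[0,\alpha]$ and $0<\delta\le\eps/\alpha$, and set
\[
c_i=1+\delta a_i,\qquad v(r)=T_1+k-2+2r+\delta t.
\]
Then
\begin{equation}\label{eq:diff}
M(j,z)-v(r)=(2-j)(1-r)+\delta(a\cdot z-t),\qquad
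|\delta(a\cdot z-t)|\le k\eps.
\end{equation}
For $0<r\le2/3$ this difference is positive on layers $0$ and $1$ and negative
on the layers $j\ge3$. On layer $2$ it has the sign of $a\cdot z-t$. Define
\begin{align*}
W&=\sum_{z\in X_{k-2}}c^z(a\cdot z-t)_+,\\
g(r)&=T_{k+1}-\sum_{j=0}^1r^j\sum_{z\in X_{k-j}}
 c^z\bigl[(2-j)(1-r)+\delta(a\cdot z-t)\bigr].
\end{align*}
The number $W$ does not depend on $r$, and $g$ is a quadratic polynomial.

\begin{lemma}\label{lem:tune}
For $0<r\le2/3$, the numbers $V-v(r)$ and $\delta Wr^2-g(r)$ have the same sign
or are both zero. If $0\le\delta L\le T_k/10$, then $g(r)-\delta Lr^2$ is
negative at $r=0$ and positive at $r=2/3$.
\end{lemma}
\begin{proof}
At $v=v(r)$, the left side of~\eqref{eq:value} minus its right side equals
$\delta Wr^2-g(r)$. The first assertion follows from Theorem~\ref{thm:value}.

Since $|X_{k+1}|/|X_k|=(n+k)/K=2-3/K$, we have
\[
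\sigma_k\le(1+\eps)^K\Bigl(2-\frac3K\Bigr)\le2-\frac3K+4K\eps<2-k\eps.
\]
Therefore $g(0)\le T_{k+1}-(2-k\eps)T_k<0$. Finally,
$T_{k-1}\le T_k\le T_{k+1}$ gives
\[
g(2/3)\ge T_k\Bigl[1-\Bigl(\frac23+k\eps\Bigr)
 -\frac23\Bigl(\frac13+k\eps\Bigr)\Bigr]>\frac{T_k}{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $B$ be defined by $a$ and $t$. Increasing $t$ slightly, we may assume that
$a\cdot z\ne t$ on $X_{k-2}$. Adding a constant to every $a_i$, and $k-2$ times
that constant to $t$, makes these numbers nonnegative without changing $B$.
Choose $\alpha$ and $\delta$ as above.

We have $\delta W\le k\eps T_{k-2}\le T_k/10$. Lemma~\ref{lem:tune} with $L=W$
gives an $r\in(0,2/3)$ with $g(r)=\delta Wr^2$, and then $V=v(r)$.
By~\eqref{eq:diff}, $M>V$ on $\HH_B$ and $M<V$ elsewhere. These strict
inequalities persist at nearby points of $\DD$, and such points include a
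nonempty open set. On that set Theorem~\ref{thm:value} shows that $h_{\HH_B}$
is the only optimal Hider strategy and that $V=V_{\HH_B}$.

If $B'\ne B$, then on the same open set
$\sum_{x\in\HH_{B'}}w(x)(M(x)-V)<T_{k+1}$, so $V_{\HH_{B'}}<V$. Distinct
threshold sets therefore give distinct rational functions. A finite family of
rational functions that covers the value on a nonempty open subset of this set
must contain $V_{\HH_B}$, because finitely many zero sets of nonzero
polynomials cannot cover an open set.

It remains to count. The following argument is classical; see~\cite{muroga}. A
threshold subset of $\{0,1\}^\ell$ can be represented by weights with distinct
subset sums. Varying the weight of one new coordinate then extends it in
$2^\ell+1$ different ways. Hence $\{0,1\}^{n-1}$ has at least
$2^{(n-1)(n-2)/2}$ threshold subsets. The map $u\mapsto(u,n-1-|u|)$ embeds this
cube in $X_{k-2}$, and taking $a_n=0$ extends each subset to a threshold set
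$B$. Shrink the open set of each $B$ so that the order of $c_1,\dots,c_n$ is
constant on it. At least a fraction $1/n!$ of the sets share one order, and
relabeling the main boxes makes that order decreasing. This proves both bounds.
\end{proof}

The value also records the sum $W$ over the threshold set. This is what makes
it hard to compute.

\section{Hardness of the exact solution}
We reduce from counting the perfect matchings of a bipartite graph, which
Valiant~\cite{valiant} proved \#P-complete. The graph is encoded by the usual
digit construction for subset sums.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the graph have vertices $1,\dots,2\ell$ and $e$ edges. We may assume
$e\ge\ell\ge1$. Put
\[
n=e+4,\qquad k=n+1,\qquad t_0=\sum_{u=1}^{2\ell}n^u.
\]
Give each edge $\{u,u'\}$ a main box with coefficient $a_i=n^u+n^{u'}$. The
other four main boxes have coefficients $0$, $t_0-1$, $t_0$ and $t_0+1$. Call
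the last three \emph{markers}.

Consider the solutions of $a\cdot z=t_0$ in $X_{k-2}$. Every positive
coefficient exceeds $1$, so exactly one solution uses a marker. If $z$ uses no
marker, it specifies a multiset of at most $k-2<n$ edges, and the base-$n$
digits of $a\cdot z$ are the vertex degrees of this multiset. It is then a
solution exactly when the edges form a perfect matching, with all other balls
in the box of coefficient $0$. Define
\[
P(t)=\sum_{z\in X_{k-2}}(a\cdot z-t)_+.
\]
For an integer $y$, the expression $(y+1)_+-2y_++(y-1)_+$ equals $1$ if $y=0$
and vanishes otherwise. The number of perfect matchings is therefore
\begin{equation}\label{eq:count}
P(t_0-1)-2P(t_0)+P(t_0+1)-1.
\end{equation}

Fix $t\in\{t_0-1,t_0,t_0+1\}$, and apply the construction of the preceding
section with
\[
\alpha=t_0+1,\qquad \Lambda=4^nn\alpha,\qquad \delta=\frac{\eps}{\alpha\Lambda}.
\]
Since $|X_{k-2}|\le4^n$, the number $P(t)$ is an integer in $[0,\Lambda]$. On
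$X_{k-2}$ we have $1\le c^z\le1+2n\eps/\Lambda$. Hence
\begin{equation}\label{eq:round}
P(t)\le W<P(t)+\tfrac14.
\end{equation}

The costs $c_i$ have a common denominator of polynomial bit length. The numbers
$T_m$ with $m\le k+1$ can be computed in polynomial time from the recurrence
\[
T_m(c_1,\dots,c_i)=T_m(c_1,\dots,c_{i-1})+c_iT_{m-1}(c_1,\dots,c_i).
\]
By~\eqref{eq:mean}, so can the coefficients of $g$.

Let $L$ be an integer in $[0,\Lambda]$. Then $\delta(L+\frac12)\le2\eps\le T_k/10$.
By Lemma~\ref{lem:tune}, the polynomial $g(r)-\delta(L+\frac12)r^2$ changes
sign on $(0,2/3)$. Its coefficients have polynomial bit length and its constant
term is nonzero, so its positive roots are at least $2^{-\mathrm{poly}(n)}$.
Polynomially many bisection steps therefore produce a rational $r\in(0,2/3)$
with
\[
L+\tfrac14<\frac{g(r)}{\delta r^2}<L+\tfrac34.
\]
For the game with costs $(r,c)\in\DD$, Lemma~\ref{lem:tune}
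and~\eqref{eq:round} give
\[
V>v(r)\quad\text{if }P(t)\ge L+1,\qquad\qquad
V<v(r)\quad\text{if }P(t)\le L.
\]
An oracle for (i) or (ii) distinguishes these cases.

For (iii), let $x^*$ have two balls in box $0$, one in the marker with
coefficient $t$, and the rest in the main box with coefficient $0$.
By~\eqref{eq:diff}, $M(x^*)=v(r)$. Theorem~\ref{thm:value} shows that no
optimal Hider strategy uses $x^*$ in the first case, and that every optimal
Hider strategy uses it in the second.

With any of the three oracles, binary search over $L$ determines $P(t)$ in
polynomial time. Formula~\eqref{eq:count} then gives the number of perfect
matchings.
\end{proof}

\section{Discussion and conclusions}
On the domain $\DD$ the Hider follows a simple rule. He uses the product
weights, and discards a placement when even a search that leaves the cheapest
box until last costs less than the value. For two balls and three boxes this
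rule concerns a single placement, and produces the boundary between the second
and third regimes of~\cite{kleiner}. For $k$ balls in $k$ boxes the same
boundary splits into $2^{\Omega(k^2)}$ regimes.

In particular, a proof of the conjecture of Lidbetter and Lin for all costs
would not by itself give an efficient exact solution. The conjecture holds
throughout $\DD$, yet deciding membership in the support is \#P-hard there. The
contrast with the regret game is due entirely to the charge for successful
inspections, although the Searcher has no influence on that charge.

Our results have three limitations. We do not settle the conjecture outside
$\DD$, and we have not tried to optimize the width $\eps$. The hardness
concerns exact answers for costs with many digits, and does not exclude
efficient approximation of the value. Finally, the reduction lets the numbers
of balls and boxes grow together. A natural next question is whether, for each
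fixed number of balls, polynomially many supports suffice as the number of
boxes increases.

\begin{thebibliography}{9}
\bibitem{ag} S.~Alpern and S.~Gal, \emph{The Theory of Search Games and
Rendezvous}, Kluwer, 2003.

\bibitem{gnr} P.~Gopalan, N.~Nisan and T.~Roughgarden, Public projects, Boolean
functions, and the borders of Border's theorem, arXiv:1504.07687, 2015.

\bibitem{kleiner} I.~Kleiner, An exact solution of the two-ball multi-look
search game with three boxes and heterogeneous costs, arXiv:2608.05406, 2026.

\bibitem{lidbetter} T.~Lidbetter, Search games with multiple hidden objects,
\emph{SIAM Journal on Control and Optimization} 51 (2013), 3056--3074.

\bibitem{ll} T.~Lidbetter and K.~Y.~Lin, Searching for multiple objects in
multiple locations, \emph{European Journal of Operational Research} 278 (2019),
709--720. Numbering refers to arXiv:1710.05332.

\bibitem{macdonald} I.~G.~Macdonald, \emph{Symmetric Functions and Hall
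Polynomials}, second edition, Oxford University Press, 1995.

\bibitem{muroga} S.~Muroga, \emph{Threshold Logic and Its Applications}, Wiley,
1971.

\bibitem{vsw} B.~von Stengel and R.~Werchner, Complexity of searching an
immobile hider in a graph, \emph{Discrete Applied Mathematics} 78 (1997),
235--249.

\bibitem{valiant} L.~G.~Valiant, The complexity of computing the permanent,
\emph{Theoretical Computer Science} 8 (1979), 189--201.
\end{thebibliography}

\end{document}
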